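\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}{\operatorname{vec}}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{The Price of Clustering in Graphical SLOPE:\\ A Sharp Threshold and the Exact Error Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphical SLOPE estimates a precision matrix and ties together edges of equal strength. Its large-sample theory suggests that a smaller clustering error can be bought with a larger total error. We determine the best terms of this exchange over all weight sequences. They are governed by the number $k$ of clusters. The clustering error can be made arbitrarily small if the absolute partial correlations at every vertex sum to at most $1/(4k+3)$, and for $k\ge6$ this is false at $1/(4k-4)$. With $s$ edges among $m$ pairs, balanced clusters and weak dependence, a squared clustering error of $\eps s$ costs a squared total error of exact order $s\{k^2\log(1/\eps)+\log(m/s)\}$.

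For randomly colored complete graphs with dependence strength $\delta$, we compute the whole optimal trade-off curve in the limit $k\to\infty$, $k\delta\to\tau$. For every $\tau>0$ the curve has a positive floor. For large $\tau$, even weights chosen with knowledge of the truth remove only a fraction of about $0.25/\tau$ of the squared clustering error. The threshold and the relative floor are the same for the Gaussian loss and the $t$-loss under elliptical data.
\end{abstract}

\section{Introduction}

In a colored graphical model, the edges fall into classes on which the precision matrix $\Theta_0$ is constant \cite{HL}. When the classes are unknown, one can try to find them by penalizing the likelihood with the sorted $\ell_1$ norm \cite{SLOPE} of the off-diagonal entries. This is graphical SLOPE, called GSLOPE for the Gaussian loss and TSLOPE for the multivariate $t$-loss.

Hejn\'y et al.\ \cite{source} derived the limit law of $\sqrt n(\widehat\Theta_n-\Theta_0)$ for these estimators. They also introduced the \emph{clustering error}, which is the part of the error that violates the zeros and ties of $\Theta_0$. For Benjamini--Hochberg weights they traced this error numerically against the total error, and they described the result as a trade-off controlled by tuning. Their simulation designs all have a single nonzero cluster.

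We ask for the best such curve. \emph{If the weights may be chosen freely, how small can the clustering error be made, and at what cost in total error?}

Two effects determine the answer. To hold a cluster together, the weights assigned to it must spread over an interval as wide as the noise. These intervals are stacked one above another, so with $k$ clusters a typical weight, and hence the bias, is $k$ times the noise level. Next, dependence between the variables passes the bias of each edge on to its neighbors, where it acts as additional noise. This noise is proportional to the penalty, so a stronger penalty does not overcome it.

We turn these observations into three results. First, the dependence that some choice of weights can always tolerate is $(1+O(1/k))/(4k)$ (Theorem~\ref{thm:threshold}). Second, the price of clustering is quadratic in $k$, with matching upper and lower bounds (Theorem~\ref{thm:price}). Third, for random colorings we find the optimal curve exactly, together with weights that attain it (Theorem~\ref{thm:frontier}). When $k$ is large compared with the inverse of the dependence strength, no weights do appreciably better than unpenalized maximum likelihood on the true graph, for dense and for sparse graphs (Theorem~\ref{thm:fixed}).

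\subsection{Organization of the paper}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:results} describes the limit problem and states the results, and Section~\ref{sec:conclusion} comments on their scope. All proofs are in the Appendix.

\section{Related literature}\label{sec:related}

For a \emph{given} penalty, pattern recovery is decided by an irrepresentability condition. See \cite{RWRY} for the graphical Lasso, \cite{Vaiter} for general regularizers and \cite{pattern} for SLOPE in regression. The orthogonal design, where the condition holds for strictly decreasing positive weights, is treated in \cite{orth}. Besides \cite{source}, two papers are closest to ours. Hejn\'y, Wallin, Bogdan and Kos \cite{unveiling} compute the limiting probability of recovery and show that it tends to one with the penalty scale exactly under irrepresentability. Graczyk et al.\ \cite{atomic} give finite-sample sufficient conditions for graphical SLOPE and discuss the choice of weights in the light of those conditions. Our Proposition~\ref{prop:criterion} is the criterion of \cite{unveiling} with the weights eliminated. To our knowledge, the theorems that follow it are the first sharp bounds on the clustering error that hold for all weights, including the case where recovery fails.

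SLOPE weights have been optimized for other criteria in regression with independent Gaussian covariates: for estimation error and power in \cite{HuLu}, and for the trade-off between true and false discoveries in \cite{Bu}. Weights taking only two values are used in \cite{Bu} and, for tied signals, in \cite{WWM}. The bias that accompanies clustering is shown numerically in \cite{Gagneux}.

We borrow two ideas. The view of shrinkage as a source of additional noise comes from the analysis of the Lasso path by Su, Bogdan and Cand\`es \cite{SBC}. Expressing an error as the distance from a Gaussian vector to a subdifferential is standard; see \cite{OH}.

\section{Theoretical results}\label{sec:results}

\subsection{The limit problem}

Let $\Sigma=\Theta_0^{-1}$ and $m=p(p-1)/2$. Write $\vec_+(A)\in\R^m$ for the strictly lower-triangular part of $A$, and put $\theta=\vec_+(\Theta_0)$. We identify each $x\in\R^m$ with the corresponding symmetric matrix with zero diagonal. For weights $\lambda_1\ge\dots\ge\lambda_m\ge0$, let $\Pen(\Theta)=\sum_j\lambda_j|\vec_+(\Theta)|_{(j)}$, the absolute values being sorted decreasingly. The estimator $\widehat\Theta_n$ minimizes the average loss plus $n^{-1/2}\Pen(\Theta)$. By \cite[Section 3]{source}, $\sqrt n(\widehat\Theta_n-\Theta_0)$ converges in distribution to
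\begin{equation}\label{eq:limit}
\widehat U=\underset{U\in\mathrm{Sym}(p)}{\operatorname{argmin}}\Big\{\tfrac12\vec(U)^T\mathcal C\vec(U)-W^T\vec(U)+\Pen'(\Theta_0;U)\Big\},\qquad W\sim\mathcal N(0,\mathcal C_\triangle),
\end{equation}
where $\Pen'$ is the directional derivative. Unless stated otherwise, the data and the loss are Gaussian, so that $\mathcal C=\mathcal C_\triangle=\frac12\Sigma\otimes\Sigma$. We allow tied weights. Since $\widehat U$ is Lipschitz in $\lambda$, they can be approximated by the strictly decreasing positive weights of \cite{source}.

Let $I_0$ be the set of zero coordinates of $\theta$. Let $I_1,\dots,I_k$, $k\ge1$, be the \emph{clusters}, that is, the other level sets of $|\theta|$, in increasing order of magnitude. Put $N_l=|I_l|$ and $s=N_1+\dots+N_k$. To remove signs, write $x^*_e=\sign(\theta_e)x_e$ for $e\notin I_0$. The pattern space is
\[
V_0=\{x\in\R^m:\ x=0\text{ on }I_0,\ \ x^*\text{ is constant on each cluster}\}.
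\]
Let $P$ be the orthogonal projection onto $V_0$ and $Q=I-P$. With $\hat u_\lambda=\vec_+(\widehat U)$, define
\[
R(\lambda)=\E\|\hat u_\lambda\|^2,\qquad D(\lambda)=\E\|Q\hat u_\lambda\|^2 .
\]
These are the squares of the off-diagonal RMSE and of the clustering error RMSE-CL of \cite{source}. In every infimum below, the weights may depend on $\Theta_0$.

For the clustering error, the Gaussian case already covers all the models of \cite{source}.

\begin{proposition}\label{prop:elliptical}
Suppose that $\mathcal C$ is positive definite, and that $\mathcal C-\frac a2\Sigma\otimes\Sigma$ and $\mathcal C_\triangle-\frac{a'}2\Sigma\otimes\Sigma$ are multiples of $\vec(\Sigma)\vec(\Sigma)^T$, where $a,a'>0$. Then $Q\vec_+(\widehat U)$ has the law of $(\sqrt{a'}/a)\,Q\hat u_{\lambda/\sqrt{a'}}$, where $\hat u$ is the Gaussian limit.
\end{proposition}

Under elliptical data, both GSLOPE and TSLOPE have this form \cite[Section 3]{source}. Hence $\inf_\lambda D(\lambda)/D(0)$ depends neither on the loss nor on the radial distribution. For $t_\nu$ data with $\nu>4$, the factor $a'/a^2$ is $1+2/(\nu+p)$ for TSLOPE and $1+2/(\nu-4)$ for GSLOPE. After the weights are matched, TSLOPE therefore never has the larger clustering error. The reversal reported in \cite{source} for the total error at $\nu=10$ has no counterpart here.

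\subsection{When can the clustering error be removed?}

Call $\Theta_0$ \emph{clusterable} if $\inf_\lambda D(\lambda)=0$. Define the positive definite operator
\[
\Gamma x=\vec_+(\Theta_0\,x\,\Theta_0),\qquad x\in\R^m .
\]
Its eigenvalues lie between the squares of the extreme eigenvalues of $\Theta_0$. Let $K$ be the convex cone of all $g\in\R^m$ for which there are $0\le t_0\le\dots\le t_k$ with
\begin{equation}\label{eq:order}
|g_e|\le t_0\quad(e\in I_0),\qquad t_{l-1}\le g^*_e\le t_l\quad(e\in I_l,\ 1\le l\le k).
\end{equation}

\begin{proposition}\label{prop:criterion}
The matrix $\Theta_0$ is clusterable if and only if $\Gamma z\in V_0$ for some $z\in\inte K$. In that case $\sup_\lambda\Prob(\hat u_\lambda\in V_0)=1$. Otherwise $\Prob(\hat u_\lambda\in V_0)\le1/2$ for every $\lambda$.
\end{proposition}

For strictly decreasing positive weights, $\Prob(\hat u_\lambda\in V_0)$ is the limiting probability that $\widehat\Theta_n$ has exactly the pattern of $\Theta_0$ \cite{source,unveiling}.

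\begin{example}
In the simulations of \cite{source}, $\Theta_0$ consists of identical compound symmetric blocks. Then $\Gamma\theta$ is a multiple of $\theta\in\inte K$. So $\Theta_0$ is clusterable, however strong the correlations are.
\end{example}

Without such symmetry, only weak dependence is tolerated. For $\Theta_0$ with unit diagonal, let $r(\Theta_0)=\max_i\sum_{j\ne i}|(\Theta_0)_{ij}|$ be the largest sum of absolute partial correlations at a vertex.

\begin{theorem}\label{thm:threshold}
Consider precision matrices of any dimension with unit diagonal and $k$ clusters.
\begin{enumerate}
\item[(a)] If $r(\Theta_0)\le 1/(4k+3)$, then $\Theta_0$ is clusterable.
\item[(b)] For every $k\ge6$, some $\Theta_0$ with $r(\Theta_0)\le1/(4k-4)$ is not clusterable.
\end{enumerate}
\end{theorem}

\begin{remark}
The negative parts of Proposition~\ref{prop:criterion} and Theorem~\ref{thm:threshold} use only that the subgradients of the penalty at $\theta$ lie in $K$. This is true of every convex function on $\R^m$ that is invariant under signed permutations: apply the subgradient inequality to sign changes and signed transpositions of $\theta$. So no penalty of that kind avoids the obstruction.
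\end{remark}

\subsection{The price of clustering}

Our upper bounds use \emph{staircase weights}. Given $\alpha_0,\dots,\alpha_k\ge0$, put $t_l=\alpha_0+2(\alpha_1+\dots+\alpha_l)$. Take $N_0$ weights equal to $t_0$. For each $l\ge1$, take $\lfloor N_l/2\rfloor$ weights equal to $t_{l-1}$, as many equal to $t_l$, and one equal to their midpoint if $N_l$ is odd. The sequence thus jumps in the middle of each cluster and is flat between clusters. It requires the cluster sizes but not their locations.

\begin{theorem}\label{thm:price}
Suppose that $N_l\ge\max\{2,s/(2k)\}$ for $1\le l\le k$. Put
\[
R^*(\eps)=\inf\{R(\lambda):D(\lambda)\le\eps s\},\qquad \Psi(\eps)=s\Big(k^2\log\frac1\eps+\log\frac ms\Big).
\]
\begin{enumerate}
\item[(a)] If the eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$, then $R^*(\eps)\ge c\,\Psi(\eps)$ for $0<\eps\le\eps_0$. Here $c,\eps_0>0$ depend only on $\kappa$.
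\item[(b)] If $\Theta_0$ has unit diagonal and $r(\Theta_0)\le1/(30k)$, then staircase weights give $R^*(\eps)\le C\,\Psi(\eps)$ for $0<\eps\le1/2$. Here $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The term $s\log(m/s)$ is the usual price of sparsity, and the other term is the price of clustering. For a complete graph, the unpenalized estimator has $R(0)\asymp D(0)\asymp s$. Reducing its clustering error by a large constant factor therefore multiplies its RMSE by a factor of order at least $k$.

\subsection{The exact frontier for random colorings}\label{sec:random}

Fix a continuous, strictly increasing $v:[0,1]\to[0,\infty)$ with $\int v^2=1$, and let $v_l=v(l/k)$. Equally spaced edge strengths correspond to $v(x)=\sqrt3\,x$. On the edges of a $q$-regular graph with $p$ vertices, let the $\xi_e$ be independent and uniform on $\{\pm v_1,\dots,\pm v_k\}$. Put $\xi_e=0$ on the other pairs, and set
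\begin{equation}\label{eq:model}
\Theta_0=I+\delta\,\xi/\sqrt q,\qquad\delta>0 .
\end{equation}
The squared partial correlations at a vertex sum to about $\delta^2$. In the cases considered below, for small $\delta$, the matrix $\Theta_0$ is positive definite and has $k$ clusters with probability tending to one as $p\to\infty$. The errors $R$ and $D$ are computed conditionally on $\xi$.

Let $Z$ be standard normal and $H(\sigma,\alpha)=\E(\sigma|Z|-\alpha)_+^2$. For $\tau\ge0$ and a bounded measurable $\alpha:[0,1]\to[0,\infty)$, put
\begin{gather*}
B(x)=2\int_0^x\alpha,\qquad \sigma_\alpha^2=1+2\tau^2\Big\{\int_0^1B^2+\Big(\int_0^1vB\Big)^2\Big\},\\
\mathcal F_\tau(\alpha)=\int_0^1H(\sigma_\alpha,\alpha(x))\,dx,\qquad
\Phi(\tau,\beta)=\inf\Big\{\mathcal F_\tau(\alpha):\int_0^1B^2\le\beta^2\Big\}.
\end{gather*}
Here $\alpha(x)$ is half the spread of the weights of the cluster of rank $xk$, and $kB(x)$ is the bias of that cluster. The term $\sigma_\alpha^2-1$ is the variance of the noise created by the bias.

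\begin{theorem}\label{thm:frontier}
Consider \eqref{eq:model} on the complete graph, with $\delta=\delta_k$ and $k\delta_k\to\tau\in[0,\infty)$. For $\beta\in(0,\infty]$, let
\[
D^*(\beta)=\inf\{D(\lambda):R(\lambda)\le\beta^2k^2m\}.
\]
For every $\eps>0$ and all sufficiently large $k$,
\[
\lim_{p\to\infty}\Prob\big(|D^*(\beta)/m-\Phi(\tau,\beta)|>\eps\big)=0 .
\]
The upper bound is achieved by staircase weights.
\end{theorem}

In this limit $R(0)/m$ and $D(0)/m$ tend to one. So $\Phi(\tau,\beta)$ is the fraction of the squared clustering error that remains when the RMSE may grow by the factor $\beta k$. The floor $\Phi(\tau,\infty)$ remains at any price.

\begin{proposition}\label{prop:floor}
For every $\tau>0$ we have $0<\Phi(\tau,\infty)<1$. Moreover,
\[
\log\Phi(\tau,\infty)\sim-\frac1{16J\tau^2}\quad(\tau\to0),\qquad 1-\Phi(\tau,\infty)\sim\frac{c_*}{\tau}\quad(\tau\to\infty),
\]
where
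\[
J=\frac13+\Big(\int_0^1xv(x)\,dx\Big)^2,\qquad c_*=\frac1{\sqrt2}\int_0^\infty\Prob(|Z|>a)\sqrt{\E\min(Z^2,a^2)}\,da\approx0.25 .
\]
\end{proposition}

The constant $c_*$ does not depend on $v$. For large $\tau$, the nearly optimal weights in the proof act on the top $O(1/\delta)$ clusters and vanish on the others. The last result is a lower bound of the same form for fixed $k$ and $\delta$, and it covers sparse graphs.

\begin{theorem}\label{thm:fixed}
Consider \eqref{eq:model} either on complete graphs, or on graphs of fixed degree $q$ in which every edge lies in a triangle. There are $C,\delta_0>0$, depending only on $v$ and in the second case on $q$, such that for all $k\ge1$ and $\delta\le\delta_0$,
\[
\lim_{p\to\infty}\Prob\Big(\inf_\lambda D(\lambda)\ge\Big(1-C\delta-\frac C{k\delta}\Big)s\Big)=1 .
\]
\end{theorem}

For comparison, take the unpenalized maximum likelihood estimator that knows the graph. Its limiting covariance on the edges is the inverse of a principal submatrix of $\Gamma^{-1}$, so its squared clustering error is $(1+O(\delta))(s-k)$. When $1/k\ll\delta\ll1$, SLOPE improves on this by a vanishing fraction at most.

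\section{Conclusion}\label{sec:conclusion}

Graphical SLOPE clusters well when the clusters are few and the dependence is weak or symmetric. Its squared bias grows like $k^2$. For typical colorings its ability to cluster disappears once $k\delta$ is large, and the $t$-loss does not change this. The floor is a property of the penalized likelihood and not of the estimation problem, since the two-step procedure of \cite{unveiling} recovers patterns without irrepresentability.

All our statements concern the limit law \eqref{eq:limit}, so $n$ tends to infinity first. We have not treated the joint growth of $n$ and $p$. It also remains open how closely the frontier can be approached without knowing the cluster sizes.

\section{Appendix}

Throughout, $\psi(t)=\E(Z-t)_+^2$. This function is convex and decreasing on $\R$, and $\log\psi(t)\sim-t^2/2$ as $t\to\infty$. For $\alpha\ge0$ we have $H(\sigma,\alpha)=2\sigma^2\psi(\alpha/\sigma)$.

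\subsection{Geometry of the Limit Problem}

Assign the $N_k$ largest weights to $I_k$, the next $N_{k-1}$ to $I_{k-1}$, and so on down to $I_0$. The formula for the directional derivative in \cite{source} says that
\[
\Pen'(\Theta_0;U)=\max_{g\in F_\lambda}\langle g,\vec_+(U)\rangle,
\]
where the subdifferential $F_\lambda$ is the following product. On each cluster, $g^*$ ranges over the convex hull of the permutations of the assigned weights. On $I_0$, $g$ ranges over the convex hull of their signed permutations.

Let $t_l$ be the largest weight assigned to $I_l$, with $t_0=0$ if $I_0$ is empty. Every $g\in F_\lambda$ satisfies \eqref{eq:order}, so $F_\lambda\subset K$. The projection $b=Pg$ is the same for all $g\in F_\lambda$: on the cluster $I_l$, $b^*$ equals the mean assigned weight $b_l\ge t_{l-1}$. For staircase weights,
\begin{equation}\label{eq:box}
F_\lambda=\{b+h:\ h\in V_0^\perp,\ |h_e|\le\alpha_l\text{ for }e\in I_l,\ 0\le l\le k\}.
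\end{equation}
Indeed, a vertex of the zero-sum section of $[-1,1]^N$ has equally many entries $1$ and $-1$, and one entry $0$ if $N$ is odd.

Let $\|x\|_\Gamma^2=\langle x,\Gamma x\rangle$ and $L=\Gamma^{-1}V_0$. The sum $\R^m=L\oplus V_0^\perp$ is $\Gamma$-orthogonal. Let $z$ be the $L$-component of $b$. It is the unique element of $L$ with $Pz=b$.

\begin{lemma}\label{lem:geometry}
We have $\hat u_\lambda=\Gamma(w-g)$, where $w\sim\mathcal N(0,\Gamma^{-1})$ and $g$ minimizes $\|w-g\|_\Gamma$ over $F_\lambda$. The $V_0^\perp$-component $w^\perp$ of $w$ has covariance $(Q\Gamma Q)^{-1}$ on $V_0^\perp$. Let $\Delta=\dist(w^\perp+z,F_\lambda)$ in the Euclidean norm. If the eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$, then
\begin{gather}
\kappa^{-1}\Delta\le\|Q\hat u_\lambda\|\le\kappa\Delta,\label{eq:D}\\
\kappa^{-2}\|b\|^2\le\kappa^{-2}\|z\|^2\le R(\lambda)\le\kappa^2\big(k+\|b\|^2+\E\Delta^2\big).\label{eq:R}
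\end{gather}
\end{lemma}

\begin{proof}
Give $\mathrm{Sym}(p)$ the inner product $\langle A,A'\rangle=\frac12\tr(AA')$, which extends that of $\R^m$. The smooth part of \eqref{eq:limit} is $\frac12\langle U,\Sigma U\Sigma\rangle-\langle \widetilde W,U\rangle$, where $\widetilde W$ is a centered Gaussian symmetric matrix with $\operatorname{Var}\langle \widetilde W,U\rangle=\langle U,\Sigma U\Sigma\rangle$. Optimality means that $\widehat U=\Theta_0(\widetilde W-g)\Theta_0$ for some $g$ maximizing $\langle g,\hat u_\lambda\rangle$ over $F_\lambda$. The vector $\vec_+(\Theta_0\widetilde W\Theta_0)$ has covariance $\Gamma$; call it $\Gamma w$. Then $\hat u_\lambda=\Gamma(w-g)$, and $\langle g'-g,\Gamma(w-g)\rangle\le0$ for all $g'\in F_\lambda$. This identifies $g$ as the projection.

The vector $w$ is standard Gaussian for the $\Gamma$-inner product. This gives the covariance of $w^\perp$, and $\E\|w^L\|_\Gamma^2=k$ for $w^L=w-w^\perp$. Since $F_\lambda\subset z+V_0^\perp$, the decomposition
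\[
w-g=(w^L-z)+d,\qquad d=w^\perp+z-g\in V_0^\perp,
\]
is $\Gamma$-orthogonal. So $g$ also minimizes $\|d\|_\Gamma$, whence $\|d\|\ge\Delta$ and $\|d\|_\Gamma^2\le\kappa\Delta^2$. Now $Q\hat u_\lambda=Q\Gamma d$, and $\kappa^{-1}\|d\|\le\|Q\Gamma d\|\le\sqrt\kappa\,\|d\|_\Gamma$. This proves \eqref{eq:D}. Finally, $R(\lambda)$ is within a factor $\kappa$ of
\[
\E\|w-g\|_\Gamma^2=k+\|z\|_\Gamma^2+\E\|d\|_\Gamma^2 .
\]
Together with $\|b\|\le\|z\|$ and $\|z\|_\Gamma\le\|b\|_\Gamma$, this proves \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elliptical}]
Write $U=U_0+t\Theta_0$ with $\tr(\Sigma U_0)=0$. The quadratic form in \eqref{eq:limit} has no cross term between $U_0$ and $t$. Also $\Pen'(\Theta_0;U)=\Pen'(\Theta_0;U_0)+t\Pen(\Theta_0)$, because $\langle g,\theta\rangle=\Pen(\Theta_0)$ on $F_\lambda$. So $\widehat U_0$ minimizes
\[
\tfrac a2\langle U_0,\Sigma U_0\Sigma\rangle-W^T\vec(U_0)+\Pen'(\Theta_0;U_0)
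\]
on this hyperplane, where the linear term has variance $a'\langle U_0,\Sigma U_0\Sigma\rangle$. Substituting $U_0=(\sqrt{a'}/a)U_1$ gives $a'/a$ times the corresponding Gaussian objective with weights $\lambda/\sqrt{a'}$. The component $t\Theta_0$ plays no role, since $Q\theta=0$.
\end{proof}

\subsection{Proofs for the Threshold}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Let $z\in L\cap\inte K$, and sort the $|z_e|$ decreasingly. Within each cluster, add a small strictly decreasing sequence with sum zero. On $I_0$, add a small strictly decreasing positive sequence. Since $z\in\inte K$, the result $\lambda$ is strictly decreasing and positive. The majorization inequalities that describe $F_\lambda$ within $z+V_0^\perp$ are strict at $z$. Hence $F_\lambda-z$ contains a ball in $V_0^\perp$ of some radius $c>0$ around the origin. For the weights $A\lambda$ we get $\Delta\le\|w^\perp\|\mathbf 1\{\|w^\perp\|>cA\}$. Let $A\to\infty$ and use \eqref{eq:D}.

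If $L\cap\inte K=\emptyset$, separation gives $x\ne0$ with $x\perp L$ and $\langle x,g\rangle\ge0$ on $K$. Then $\Gamma^{-1}x\in V_0^\perp$, and for every $\lambda$,
\[
\langle\Gamma^{-1}x,Q\hat u_\lambda\rangle=\langle x,w-g\rangle\le\langle x,w\rangle .
\]
The right side is a nondegenerate centered Gaussian variable that does not depend on $\lambda$. So $D(\lambda)\ge\operatorname{Var}\langle x,w\rangle/(2\|\Gamma^{-1}x\|^2)$ and $\Prob(Q\hat u_\lambda=0)\le1/2$.
\end{proof}

If $\Theta_0=I+\theta$ and $r(\Theta_0)\le r$, then
\begin{equation}\label{eq:eta}
\Gamma x-x=\vec_+(\theta x+x\theta+\theta x\theta),\qquad\|\Gamma x-x\|_\infty\le\eta\|x\|_\infty,\qquad\eta:=2r+r^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) For $r=1/(4k+3)$ we have $\eta=(8k+7)/(4k+3)^2<1/(2k+1)$. Define $x\in V_0$ by $x^*=2l$ on $I_l$, and let $z=\Gamma^{-1}x$. By \eqref{eq:eta}, $\|z-x\|_\infty\le\eta(2k+\|z-x\|_\infty)$. Thus $\|z-x\|_\infty\le2k\eta/(1-\eta)<1$, and $z\in\inte K$.

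(b) Let $r=1/(4k-4)\le1/20$. Take a large integer $T$ and numbers $0=a_0<a_1<\dots<a_k=r/(T+1)$. The matrix $\theta$ has one diagonal block for each pair $(l,\pm)$, $0\le l\le k$. The block has two vertices $i,j$ with $\theta_{ij}=a_l$, and $T$ further vertices $h$ with $\theta_{ih}=a_k$ and $\theta_{jh}=\pm a_k$. All other entries vanish. We call $ij$ the spine of the block. Then $\Theta_0=I+\theta$ is positive definite, has $k$ clusters, and satisfies $r(\Theta_0)\le r$.

Suppose that $z\in\inte K$ and $\Gamma z\in V_0$. Normalize $\|z\|_\infty=1$, so that $z$ satisfies \eqref{eq:order} with $t_k=1$. The maximum is attained on $I_k$, where $(\Gamma z)^*$ is constant. By \eqref{eq:eta}, $z^*\ge1-2\eta$ on all of $I_k$. On the spine of the block $(l,\pm)$,
\[
(\theta z+z\theta)_{ij}=\pm a_k\sum_h(z^*_{ih}+z^*_{jh}),\qquad|(\theta z\theta)_{ij}|\le r^2 .
\]
Therefore
\[
\pm\big((\Gamma z)_{ij}-z_{ij}\big)\ge\rho:=2Ta_k(1-2\eta)-r^2 .
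\]
For $l\ge1$, $\Gamma z$ takes the same value on the two spines in $I_l$, so $t_l-t_{l-1}\ge2\rho$. On the spines in $I_0$ it vanishes, so $t_0\ge\rho$. Adding these inequalities gives $(2k+1)\rho\le1$.

As $T\to\infty$, $\rho\to2r-9r^2-4r^3$. Since $4k+2=1/r+6$,
\[
(2k+1)\rho\to(1+6r)\big(1-\tfrac92r-2r^2\big)=1+r\big(\tfrac32-29r-12r^2\big)>1 .
\]
So no such $z$ exists when $T$ is large, and Proposition~\ref{prop:criterion} applies.
\end{proof}

\subsection{Proof for the Price of Clustering}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
(a) Suppose that $D(\lambda)\le\eps s$. Let $g$ be the Euclidean projection of $w^\perp+z$ on $F_\lambda$, and put $d=w^\perp+z-g$. By \eqref{eq:D}, $\E\|d\|^2\le\kappa^2\eps s$. Let $\sigma_0^2=1/(2\kappa)$.

\textbf{Step 1:} (The clusters). Let $N=\min_{l\ge1}N_l$, and choose distinct edges $e(l,1),\dots,e(l,N)$ in each cluster $I_l$. Put $\partial_{li}x=x^*_{e(l,i)}-x^*_{e(l-1,i)}$, omitting the second term when $l=1$. By \eqref{eq:order}, $\partial_{li}g\ge0$, so $-\partial_{li}d\ge-\partial_{li}w^\perp-\partial_{li}z$. By Lemma~\ref{lem:geometry}, $\partial_{li}w^\perp$ has variance at least $\kappa^{-1}(1-1/N_l)\ge\sigma_0^2$. Since $\E(\sigma Z-t)_+^2$ increases with $\sigma$,
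\[
\E(\partial_{li}d)^2\ge\sigma_0^2\,\psi(\partial_{li}z/\sigma_0).
\]
Fix $j$ with $k/2\le j\le k$, and average over $l\le j$ and $i\le N$. The differences $\partial_{li}z$ telescope, $\sum(\partial_{li}d)^2\le4\|d\|^2$, and $jN\ge s/4$. With $\bar z_j=N^{-1}\sum_iz^*_{e(j,i)}$, Jensen's inequality gives
\[
\psi\big(\bar z_j/(j\sigma_0)\big)\le32\kappa^3\eps .
\]
For small $\eps_0$ this forces $\bar z_j\ge ck\sqrt{\log(1/\eps)}$. Hence
\[
\|z\|^2\ge N\sum_{j\ge k/2}\bar z_j^2\ge\tfrac14c^2sk^2\log(1/\eps).
\]

\textbf{Step 2:} (The zeros). If $m<2s$, Step 1 and \eqref{eq:R} suffice. Otherwise $N_0\ge m/2$. For $e\in I_0$ we have $|d_e|\ge(|w^\perp_e+z_e|-t_0)_+$. Using the tail on the side of $z_e$ gives $\E d_e^2\ge\sigma_0^2\psi(t_0/\sigma_0)$. So $\psi(t_0/\sigma_0)\le4\kappa^3\eps s/m$, and $t_0^2\ge c\log(m/s)$. Since $\|b\|^2\ge st_0^2$, part (a) follows from \eqref{eq:R}.

(b) Here we may take $\kappa=2$, and $\eta\le1/(14k)$. For a large absolute constant $A$, use the staircase with
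\[
\alpha_1=\dots=\alpha_k=\alpha:=A\Big(\sqrt{\log(1/\eps)}+k^{-1}\sqrt{\log(m/s)}\Big),\qquad\alpha_0=k\alpha .
\]
Then $\|b\|_\infty\le3k\alpha$. On each $I_l$, the map $Q$ at most doubles the maximum norm. Since $Qz=Q(z-\Gamma z)$, \eqref{eq:eta} gives $\|Qz\|_\infty\le2\eta(3k\alpha+\|Qz\|_\infty)$. Thus $\|Qz\|_\infty\le\alpha/2$.

Let $x$ be $w^\perp$ truncated to $[-\alpha_l/4,\alpha_l/4]$ on each $I_l$. By \eqref{eq:box}, $z+Qx=b+Qz+Qx\in F_\lambda$. Hence $\Delta\le\|w^\perp-Qx\|\le\|w^\perp-x\|$. The coordinates of $w^\perp$ have variance at most $2$, so for large $A$,
\[
\E\Delta^2\le C\big(se^{-c\alpha^2}+me^{-ck^2\alpha^2}\big)\le\eps s/4 .
\]
By \eqref{eq:D} and \eqref{eq:R}, $D(\lambda)\le\eps s$ and $R(\lambda)\le4(k+9sk^2\alpha^2+s)\le C\Psi(\eps)$.
\end{proof}

\subsection{Proofs for Random Colorings}

In this subsection $C$ depends only on $v$, and on $q$ when the degree is fixed. Let $n_e$ be the number of triangles containing the edge $e$. For fixed degree, let $\mu\in[1/q,1]$ be the average of $n_e/q$ over the edges. For complete graphs, let $\mu=1$. Given $\lambda$, put $\alpha_l=(t_l-t_{l-1})/2$ for $l\ge1$, and
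\[
|b|^2=\frac1k\sum_{l=1}^kb_l^2,\qquad S(b)=\Big(\frac1k\sum_{l=1}^kv_l^2\Big)|b|^2+\Big(\frac1k\sum_{l=1}^kv_lb_l\Big)^2,\qquad\sigma^2=1+2\mu\delta^2S(b).
\]
Since $v$ is increasing, $k^{-1}\sum v_l^2\ge1$. Hence $|b|^2\le S(b)\le C|b|^2$.

\begin{lemma}\label{lem:random}
Fix $k$ and $\delta\le\delta_0$, and take the graphs of Theorem~\ref{thm:fixed}. With probability tending to one as $p\to\infty$, we may take $\kappa=1+C\delta$, we have $|kN_l/s-1|\le\delta$ for $l\ge1$, and the following hold for all $\lambda$ simultaneously.
\begin{enumerate}
\item[(i)] $(\E\Delta^2/s)^{1/2}\ge\big(k^{-1}\sum_{l=1}^k(\sigma-\alpha_l)_+^2\big)^{1/2}-C\delta\sigma$.
\item[(ii)] For complete graphs, let $M^2=k^{-1}\sum_{l=1}^kH(\sigma,\alpha_l)$. Then $(\E\Delta^2/m)^{1/2}\ge M-C\delta\sigma$. For staircase weights with $\alpha_0=0$ and $\alpha_1,\dots,\alpha_k>0$, also $(\E\Delta^2/m)^{1/2}\le M+C\delta\sigma$.
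\end{enumerate}
\end{lemma}

\begin{proof}
The claim about $N_l$ is the law of large numbers. For fixed degree, $\|\theta\|_{\rm op}\le v(1)\sqrt q\,\delta$. A symmetric matrix with zero diagonal and i.i.d.\ bounded centered entries of variance one has norm $(2+o(1))\sqrt p$ \cite{BaiYin}. So for complete graphs, $\|\theta\|_{\rm op}\le3v(1)\delta$ with probability tending to one. In both cases $\|\Gamma-I\|_{\rm op}\le C\delta$.

\textbf{Step 1:} (Linearization). Let $\zeta=\vec_+(\theta b+b\theta)$. From $Qz=-Q(\Gamma-I)z$ and $z=b+Qz$ we get $\|Qz\|\le C\delta\|b\|$. By the identity in \eqref{eq:eta},
\[
\|Qz+Q\zeta\|\le\|\vec_+(\theta b\theta)\|+\|(\Gamma-I)Qz\|\le C\delta^2\|b\|\le C\delta\sigma\sqrt s .
\]
Represent $w^\perp=(Q\Gamma Q)^{-1/2}Q\gamma$, with $\gamma\sim\mathcal N(0,I_m)$ independent of $\xi$. Each coordinate of $w^\perp-Q\gamma$ has variance at most $C\delta^2$. Put $X=\gamma-\zeta$. On the $s$ edge coordinates, $w^\perp+z$ and $b+QX$ then differ by at most $C\delta\sigma\sqrt s$ in root mean square.

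Dropping the coordinates in $I_0$ can only decrease $\Delta$, and for complete graphs there are none. So it suffices to prove the bounds for $\Delta_0$, the distance from $b+QX$ to $F_\lambda$ in the edge coordinates.

\textbf{Step 2:} (The empirical law of $X$). Let $l(e)$ be the cluster of the edge $e$. For an edge $e=ij$,
\[
\zeta_e=\frac\delta{\sqrt q}\sum_h\sign(\xi_{ih}\xi_{hj})\big(v_{l(ih)}b_{l(hj)}+b_{l(ih)}v_{l(hj)}\big),
\]
where $h$ runs over the $n_e$ common neighbors of $i$ and $j$. For fixed numbers $b_1,\dots,b_k$, the summands are i.i.d., bounded, symmetric and independent of $\xi_e$, with variance $2S(b)$. By linearity,
\[
X_e^*=\langle Y_e,(1,b_1,\dots,b_k)\rangle,
\]
where $Y_e\in\R^{k+1}$ does not depend on $\lambda$. The vector $Y_e$ is centered and independent of $\xi_e$, and its fourth moments are bounded in $p$.

Let $\varphi$ be a bounded Lipschitz function or a polynomial of degree at most two, and consider $s^{-1}\sum_{e}\mathbf 1\{e\in I_l\}\varphi(Y_e)$. Its mean is $(ks)^{-1}\sum_e\E\varphi(Y_e)$. Resampling one pair $(\xi_f,\gamma_f)$ changes the term $e=f$ by $O(1)$ in $L^2$. It changes each of at most $2q$ adjacent terms by $O(q^{-1/2})$ in $L^2$, and no other term. By the Efron--Stein inequality, the variance is $O(q/s)=O(1/p)$.

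So the first two empirical moments of $(Y_e)_{e\in I_l}$ differ by $o_{\Prob}(1)$ from the population moments averaged over the edges. For complete graphs, the central limit theorem also gives weak convergence in probability of the empirical law to a Gaussian law. With the second moments, this gives convergence in the Wasserstein distance $W_2$.

For fixed $k$ and $\delta$, the ratio $\|(1,b_1,\dots,b_k)\|/\sigma$ is bounded. Hence there is $\omega=o_{\Prob}(1)$, not depending on $\lambda$, such that on every cluster:
\begin{itemize}
\item the empirical standard deviation of $X^*$ is within $\omega\sigma$ of $\sigma$;
\item for complete graphs, the empirical law of $X^*$ is within $\omega\sigma$ of $\mathcal N(0,\sigma^2)$ in $W_2$.
\end{itemize}
On the event that all $N_l\ge s/(2k)$, we can take $\omega^2=O(1+s^{-1}\sum_e\|Y_e\|^2)$, which is bounded in $L^2$. By uniform integrability, $\E[\omega^2\mid\xi]\le\delta^2$ with probability tending to one.

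\textbf{Step 3:} (Lower bounds). For $g\in F_\lambda$, the entries of $g^*$ on $I_l$ lie in an interval of length $2\alpha_l$. Their standard deviation is thus at most $\alpha_l$. On $I_l$, $(b+QX)^*$ differs from $X^*$ by a constant. So $I_l$ contributes at least $N_l(\sigma-\omega\sigma-\alpha_l)_+^2$ to $\Delta_0^2$. The triangle inequality gives (i).

By symmetry and convexity, the mean squared distance from $\sigma Z$ to an interval of length $2\alpha_l$ is at least $H(\sigma,\alpha_l)$. The distance to an interval is $1$-Lipschitz. So for complete graphs, $I_l$ contributes at least $N_l(H(\sigma,\alpha_l)^{1/2}-\omega\sigma)_+^2$. This gives the lower bound in (ii).

\textbf{Step 4:} (Upper bound). On $I_l$, let $x$ be $X^*$ truncated to $[-\alpha_l,\alpha_l]$. Its mean $\bar x$ satisfies $|\bar x|\le\omega\sigma$. Put $h^*=(x-\bar x)\alpha_l/(\alpha_l+|\bar x|)$. Then $b+h\in F_\lambda$ by \eqref{eq:box}, and $|h^*_e-x_e|\le2|\bar x|$. We have $\Delta_0\le\|QX-h\|\le\|X-h\|$. The cluster $I_l$ contributes at most $N_l(H(\sigma,\alpha_l)^{1/2}+3\omega\sigma)^2$ to $\|X-h\|^2$, which completes (ii).
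\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
We work on the event of Lemma~\ref{lem:random}. Here $o(1)$ refers to $k\to\infty$ and is uniform in $\lambda$ and $p$. Note that $\delta=o(1)$.

\textbf{Step 1:} (Upper bound). By scaling and bounded approximation in $L^1$, there is a continuous $\alpha>0$ with $\int B^2<\beta^2$ and $\mathcal F_\tau(\alpha)\le\Phi(\tau,\beta)+\eps/2$. Take the staircase with $\alpha_0=0$ and $\alpha_l=\alpha(l/k)$. Then $b_l/k=B(l/k)+o(1)$ uniformly in $l$. So $\sigma=\sigma_\alpha+o(1)$ and $M^2=\mathcal F_\tau(\alpha)+o(1)$. By Lemma~\ref{lem:random}(ii), \eqref{eq:D} and \eqref{eq:R},
\[
D(\lambda)/m\le\mathcal F_\tau(\alpha)+o(1),\qquad R(\lambda)/(k^2m)\le\int B^2+o(1).
\]

\textbf{Step 2:} (Reduction to bounded $\sigma$). Let $R(\lambda)\le\beta^2k^2m$. By \eqref{eq:R}, $|b|/k\le(1+C\delta)\beta$. If $\beta<\infty$, then $|b|/k$ and $\sigma$ are bounded. If $\beta=\infty$ and $\tau=0$, then $\Phi=0$ and there is nothing to prove.

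Let $\beta=\infty$ and $\tau>0$, and put $j=\lfloor k/2\rfloor$. Since $b_l\ge t_j$ for $l>j$, we have $\sigma^2\ge2\delta^2|b|^2\ge\delta^2t_j^2$. The average of $\alpha_1,\dots,\alpha_j$ is therefore at most $2\sigma/(k\delta)$. Jensen's inequality gives $M^2\ge\frac12\sigma^2\psi(4/\tau)$ for large $k$. By Lemma~\ref{lem:random}(ii), $D(\lambda)\ge m$ as soon as $\sigma$ exceeds a constant depending on $\tau$. Since $\Phi\le\mathcal F_\tau(0)=1$, we may again assume that $\sigma$, and hence $|b|/k$, is bounded.

\textbf{Step 3:} (Lower bound). Let $\alpha(x)=\alpha_{l-1}$ on $((l-1)/k,l/k]$, with $\alpha_0=0$. On this interval, $B(x)\le t_{l-1}/k\le b_l/k$ and $v(x)\le v_l$. Hence $\int B^2\le|b|^2/k^2$. Also $\sigma_\alpha\le\sigma$ when $\sigma_\alpha$ is computed with $k\delta$ in place of $\tau$. Since $H$ increases in its first argument,
\[
\mathcal F_{k\delta}(\alpha)\le M^2+\sigma^2/k .
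\]
The function $\tilde\alpha=\alpha/(1+C\delta)$ satisfies the constraint in $\Phi(\tau,\beta)$. The integral $\int B^2$ is bounded, and $\sup_{t\ge0}|\psi(ct)-\psi(t)|\to0$ as $c\to1$. Therefore $\mathcal F_\tau(\tilde\alpha)=\mathcal F_{k\delta}(\alpha)+o(1)$. We conclude that $M^2\ge\Phi(\tau,\beta)-o(1)$. By Lemma~\ref{lem:random}(ii) and \eqref{eq:D}, $D(\lambda)/m\ge\Phi(\tau,\beta)-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $\tau=k\delta$. We may assume that $\tau$ exceeds a large constant, since otherwise the bound is trivial. Let $j=\lceil1/\delta\rceil\le2k/\tau$. The top $j$ clusters have $b_l\ge t_{k-j}$, so $t_{k-j}\le|b|\sqrt{k/j}\le|b|\sqrt\tau$. Thus
\[
\frac1k\sum_{l=1}^{k-j}2\alpha_l\le\frac{t_{k-j}}k\le\frac{\delta|b|}{\sqrt\tau}\le C\sqrt{\frac{\sigma^2-1}\tau}.
\]
Apply Lemma~\ref{lem:random}(i). Bound the quadratic mean of the $(\sigma-\alpha_l)_+$ from below by their arithmetic mean, and discard the top $j$ terms. This gives
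\[
\Big(\frac{\E\Delta^2}s\Big)^{1/2}\ge\Big(1-\frac2\tau-C\delta\Big)\sigma-\frac C{\sqrt\tau}\sqrt{\sigma^2-1}\ge\Big\{\Big(1-\frac2\tau-C\delta\Big)^2-\frac{C^2}\tau\Big\}^{1/2}.
\]
The last step uses $x\sigma-y\sqrt{\sigma^2-1}\ge\sqrt{x^2-y^2}$ for $x\ge y\ge0$ and $\sigma\ge1$. Now use \eqref{eq:D} with $\kappa=1+C\delta$.
\end{proof}

\subsection{Asymptotics of the Floor}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Substitute $a=\alpha/\sigma_\alpha$. Put $A(x)=\int_0^xa$, $\mathcal Q(A)=\int A^2+(\int vA)^2$ and $G=1-2\psi$. Then $\sigma_\alpha^{-2}=1-8\tau^2\mathcal Q(A)$, so
\begin{equation}\label{eq:ratio}
\Phi(\tau,\infty)=\inf_a\frac{1-\int G(a)}{1-8\tau^2\mathcal Q(A)},
\end{equation}
where the infimum is over bounded $a\ge0$ for which the denominator is positive. Since $G(0)=0$ and $G'(0)>0$, a small constant $a$ shows that $\Phi(\tau,\infty)<1$.

\textbf{Step 1:} (Positivity and small $\tau$). Let $a_\tau=(8\tau^2J)^{-1/2}$ and $0<\eps<1$. The constant function $a=(1-\eps)a_\tau$ gives $\Phi\le2\psi((1-\eps)a_\tau)/\eps$.

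Conversely, choose $\rho>0$, depending only on $\eps$ and $v$, such that the function $(1+\eps)(x-\rho)_+$ has $\mathcal Q\ge J$. If the set $\{a<(1+\eps)a_\tau\}$ had measure at most $\rho$, then $A(x)\ge(1+\eps)a_\tau(x-\rho)_+$. The denominator in \eqref{eq:ratio} would then not be positive. Hence $\Phi\ge2\rho\,\psi((1+\eps)a_\tau)>0$. The two bounds give $\log\Phi\sim-a_\tau^2/2$ as $\tau\to0$.

\textbf{Step 2:} (A one-dimensional problem). Let $f(y)=\sup_{a>0}(G(a)-y^2)/a$, which vanishes for $y\ge1$. We have
\[
G'(a)=2\E(|Z|-a)_+,\qquad G''(a)=-2\Prob(|Z|>a),\qquad G(a)-aG'(a)=\E\min(Z^2,a^2).
\]
For $0<y<1$, the supremum is therefore attained at the solution $a_y$ of $\E\min(Z^2,a^2)=y^2$, and $f(y)=G'(a_y)$. Integration by parts gives $\int_0^1f=\sqrt8\,c_*$.

\textbf{Step 3:} (Large $\tau$). Pointwise, $G(a)-8\tau^2A^2\le af(\sqrt8\,\tau A)$. Since $A'=a$, integration yields
\[
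\int G(a)-8\tau^2\mathcal Q(A)\le c_*/\tau
\]
for all bounded $a\ge0$ and all $\tau>0$. Suppose that the ratio in \eqref{eq:ratio} is at most one, so that $8\tau^2\mathcal Q(A)\le\int G(a)$. The last display with $\tau/\sqrt2$ in place of $\tau$ gives $4\tau^2\mathcal Q(A)\le\sqrt2\,c_*/\tau$. The denominator is thus $1-O(1/\tau)$, and $1-\Phi\le(c_*+o(1))/\tau$.

For the reverse bound, fix $0<\eps<1/2$. Let $y(\cdot)$ solve $y'=\sqrt8\,\tau\,a_{\max(y,\eps)}$ on $[x_0,1]$, with $y(x_0)=0$ and $y(1)=1-\eps$. This determines $x_0$, and $1-x_0=O(1/\tau)$. Put $a=y'/(\sqrt8\,\tau)$ on $[x_0,1]$ and $a=0$ elsewhere. Then $y=\sqrt8\,\tau A$, and a change of variables gives
\[
\int\big(G(a)-8\tau^2A^2\big)\ge\frac1{\sqrt8\,\tau}\int_\eps^{1-\eps}f .
\]
Moreover, $8\tau^2(\int vA)^2=O(\tau^{-2})$ and $8\tau^2\mathcal Q(A)=O(\tau^{-1})$. By \eqref{eq:ratio}, $\liminf_{\tau\to\infty}\tau(1-\Phi)\ge8^{-1/2}\int_\eps^{1-\eps}f$. Let $\eps\to0$.
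\end{proof}

\end{document}
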